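# Sharp rates for the fixed-point approach to barycenters of degenerate Gaussian laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Sigma_1,\dots,\Sigma_k$ be covariance matrices on $\mathbb R^d$ and let $q$ be the smallest of the dimensions of their kernels. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán proved that, if $q=0$, their fixed-point iteration converges to the Wasserstein barycenter of the laws $N(0,\Sigma_j)$. We remove this hypothesis and find the exact worst-case rate. From every positive definite starting point the iteration converges to a barycenter, and for $q\ge1$ its Wasserstein distance to the set of barycenters is $O(n^{-1/(2^{q+1}-2)})$. The exponent is optimal for every $q$: we exhibit $2q+1$ matrices for which the error has exactly this order from every positive definite starting point. We also show that the errors either decay exponentially or fail to be square summable, identify the rank condition that separates the two cases, and prove exponential decay for almost all data of any prescribed ranks.

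*A.M.S. classification:* Primary 60B05. Secondary 47J25, 90C22.

## 1. Introduction.

Suppose that probabilities $\nu_1,\dots,\nu_k$ on $\mathbb R^d$, carrying positive weights $\lambda_1,\dots,\lambda_k$ of sum one, have to be summarized by a single probability. Their mixture usually loses the shape that they share. The barycenter of Agueh and Carlier [3], a minimizer of $\sum_j\lambda_j\mathcal W_2^2(\cdot,\nu_j)$, often retains it. In particular, Gaussian laws have a Gaussian barycenter. Its mean is explicit, so one may take $\nu_j=N(0,\Sigma_j)$. Its covariance matrix is usually computed through the iteration
$$S_{n+1}=S_n^{-1/2}\Big(\sum_{j=1}^k\lambda_j\big(S_n^{1/2}\Sigma_jS_n^{1/2}\big)^{1/2}\Big)^2S_n^{-1/2}\tag{1}$$
of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [6]. Theorem 4.2 in [6] gives convergence to the barycenter from any positive definite $S_0$, provided that some $\Sigma_j$ is positive definite. The simulations in that paper suggested an exponential rate.

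For positive definite data this rate is now well established. The iteration is a Wasserstein gradient descent [23], and exponential convergence was proved in [11] (see also [10]). Dimension-free bounds were obtained for shorter steps in [5], with eigenvalue clipping in [2], and for the unmodified step in a related projection problem in [24].

Much less is known when all the $\Sigma_j$ are singular, as happens with sample covariance matrices based on fewer observations than variables. Delon, Gozlan and Saint-Dizier [12] met this case for measures living on different subspaces and studied subsequential limits of (1). Maunu, Le Gouic and Rigollet [18] considered rank-one data from a random measurement model. They proved local exponential convergence when the iteration is run at the rank of the solution, and noted that it is slower at higher rank.

We consider arbitrary data and show that the worst-case rate is governed by the integer
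$$q=\min_j\dim\ker\Sigma_j ,$$
the hypothesis in [6] being $q=0$. The iteration always converges to a barycenter (Theorem 3.2). Our main result is that for $q\geq 1$ the distance to the set of barycenters is
$$O(n^{-\alpha_q}),\qquad \alpha_q=\frac1{2^{q+1}-2}$$
(Theorem 4.1), and that for suitable data it has exactly this order from *every* positive definite starting point (Theorem 5.1). Thus the worst-case rates for $q=1,2,3$ are $n^{-1/2}$, $n^{-1/6}$ and $n^{-1/14}$. We also characterize exponential convergence (Theorem 4.3) and prove that it holds for almost all data of prescribed ranks (Theorem 4.4).

The closest earlier work comes from semidefinite programming. Ru, Li, Gao and Jiang [19] proved global convergence of the Reimpell–Werner iteration of quantum information theory. Iteration (1) can be put in a form of that type (Remark 3.3), so we claim no priority for the bare fact of convergence. We prove it directly because we need the estimates. The powers of two come from Sturm's error bound [20]. Ding [13] has obtained corresponding growth bounds for factorized semidefinite programs at solutions of maximal rank, and has related quadratic growth to strict complementarity. Sublinear rates caused by excess rank are also known in matrix sensing (see [16]). To our knowledge, the four rate theorems above are new.

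Section 2 describes the set of barycenters and gives an error bound. Section 3 proves convergence, Section 4 deals with rates, and Section 5 contains the extremal example.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle A,B\rangle=\operatorname{Tr}(A^tB)$, $\|\cdot\|_{op}$ for the operator norm and $\preceq$ for the semidefinite order. The exterior power $\wedge^\ell A$ has operator norm equal to the product of the $\ell$ largest singular values of $A$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the data and on $S_0$, but not on $n$.

## 2. Barycenters of degenerate Gaussian laws.

For $S,S'\succeq0$ put $W(S,S')=\mathcal W_2(N(0,S),N(0,S'))$. If $S=XX^t$ and $S'=YY^t$ with square $X,Y$, then (see [15], [8])
$$W^2(S,S')=\operatorname{Tr}\big(S+S'-2(S^{1/2}S'S^{1/2})^{1/2}\big)=\min_{O\text{ orthogonal}}\|X-YO\|^2.\tag{2}$$
Since the matrix square root is Hölder continuous of order $1/2$,
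$$W(S,S')\le\|S^{1/2}-S'^{1/2}\|\le C\|S-S'\|^{1/2}.\tag{3}$$

From now on $\Sigma_1,\dots,\Sigma_k\succeq0$ are arbitrary, not all zero. Write $\Sigma_j=A_jA_j^t$, where $A_j$ is $d\times r_j$ of rank $r_j$. Terms involving an empty $A_j$ are read as zero. By (2),
$$V(S):=\sum_j\lambda_jW^2(S,\Sigma_j)=\operatorname{Tr}S+\sum_j\lambda_j\operatorname{Tr}\Sigma_j-2\sum_j\lambda_j\operatorname{Tr}(A_j^tSA_j)^{1/2}.\tag{4}$$
This function is continuous and coercive on the positive semidefinite cone, so its set of minimizers $\mathcal B$ is nonempty and compact. By Gelbrich's inequality [15], the distance between two laws is at least the $W$-distance between their covariance matrices. Hence $N(0,S)$ is a barycenter of the laws $N(0,\Sigma_j)$ exactly when $S\in\mathcal B$, and we also call such an $S$ a barycenter. We set $v(S)=V(S)-\min V$.

Let $\mathcal AS=(A_j^tSA_j)_{j\le k}$. Call a symmetric $S$ *admissible* if all these blocks are positive definite. On the open set of admissible matrices the right-hand side of (4) is convex and analytic, with gradient $Id-H(S)$, where
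$$H(S)=\sum_j\lambda_jA_j(A_j^tSA_j)^{-1/2}A_j^t .$$
The next statement is elementary. Related optimality and rank conditions appear in [18] and [22].

**Proposition 2.1.** *A matrix $\bar S\succeq0$ is a barycenter if and only if it is admissible, $H(\bar S)\preceq Id$ and $H(\bar S)\bar S=\bar S$. In particular, every barycenter has rank at least $d-q$. Neither $\mathcal A\bar S$ nor $\bar H=H(\bar S)$ depends on the barycenter. With $E=\ker(Id-\bar H)$,*
$$\mathcal B=\{S\succeq0:\ \operatorname{ran}S\subset E,\ \mathcal AS=\mathcal A\bar S\}.$$
*If $\Pi_E$ is the orthogonal projection onto $E$, then for $S\succeq0$ with $v(S)\le1$,*
$$\operatorname{Tr}\big((Id-\Pi_E)S\big)+\|\mathcal A(S-\bar S)\|^2\le C\,v(S).\tag{5}$$

**Proof.** If some $A_j^tSA_j$ is singular, then $V(S+tId)\le V(S)+td-c\sqrt t$, so $S\notin\mathcal B$. At an admissible point, the stated conditions are the optimality conditions for a differentiable convex function on the cone.

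Now let $\bar S\in\mathcal B$, $M_j=A_j^tSA_j$ and $\bar M_j=A_j^t\bar SA_j$. We have $\sum_j\lambda_j\operatorname{Tr}\bar M_j^{1/2}=\operatorname{Tr}(\bar H\bar S)=\operatorname{Tr}\bar S$, so expanding the squares gives
$$v(S)=\operatorname{Tr}\big((Id-\bar H)S\big)+\sum_j\lambda_j\operatorname{Tr}\big(\bar M_j^{-1/2}(M_j^{1/2}-\bar M_j^{1/2})^2\big).$$
All terms are nonnegative and the set $\{v\le1\}$ is bounded. The remaining claims follow. $\Box$

We call $\bar S\in\mathcal B$ *strictly complementary* if $\operatorname{ran}\bar S=E$. This is automatic when $q=0$.

The following error bound starts from the facial reduction argument of [20]. Part a) is the analogue of the growth bound in [13]. Part b) is valid near barycenters of any rank.

**Proposition 2.2.** *Let $\bar S$ be a barycenter of the largest possible rank $\rho$, and put $m=\dim E-\rho$, so that $0\le m\le q$.*

*a) For $S\succeq0$ close to $\bar S$ we have $W(S,\mathcal B)\le C\,v(S)^{2^{-m-1}}$.*

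*b) If $\mathcal B$ has more than one element, then some barycenter has rank less than $\rho$, and $W(S,\mathcal B)\le C\,v(S)^{2^{-q}}$ for all $S\succeq0$ with $v(S)$ small.*

**Proof.** Assume $v(S)\le1$. Let $K\subset E$ be a subspace containing the ranges of all barycenters. Denote by $\mathcal L_K$ the affine space of symmetric $T$ with $\operatorname{ran}T\subset K$ and $\mathcal AT=\mathcal A\bar S$. Its positive semidefinite elements form $\mathcal B$. Suppose that, for some $i\geq 0$ and all such $S$,
$$\operatorname{Tr}\big((Id-\Pi_K)S\big)\le C\varepsilon^2,\qquad\varepsilon=v(S)^{2^{-i-1}}.\tag{6}$$
By (5) this holds for $K=E$ and $i=0$. Put $S'=\Pi_KS\Pi_K$. Since $\|S^{1/2}-\Pi_KS^{1/2}\|\le C\varepsilon$, we have $\|S-S'\|\le C\varepsilon$, and then $\|\mathcal A(S'-\bar S)\|\le C\varepsilon$ by (5). Thus, if $T$ is the point of $\mathcal L_K$ nearest to $S'$,
$$W(S,S')\le C\varepsilon,\qquad\|S'-T\|\le C\varepsilon.\tag{7}$$

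If $\dim K>\rho$, no element of $\mathcal L_K$ is positive definite on $K$. By separation there is a nonzero $Z\succeq0$, with range in $K$, such that $\langle Z,\cdot\rangle\le0$ on $\mathcal L_K$. This linear function is then constant on $\mathcal L_K$, and the constant is zero because $\langle Z,\bar S\rangle\ge0$. So $K\cap\ker Z$ still contains the ranges of all barycenters. Moreover $\langle Z,S\rangle=\langle Z,S'-T\rangle\le C\varepsilon$, which gives (6) for $K\cap\ker Z$ and $i+1$. After at most $m$ steps we reach $\dim K=\rho$. For this $K$, (7) holds with $\varepsilon=v(S)^{2^{-m-1}}$, and $\bar S$ is positive definite on $K$.

If $S$ is close to $\bar S$, so are $S'$ and $T$. Then $T\in\mathcal B$. The square root is Lipschitz near $\bar S$ among operators on $K$, so (3) and (7) prove a).

Under the assumption of b), $\mathcal L_K$ contains a line through $\bar S$. The line leaves the compact set $\mathcal B$ at a barycenter that is singular on $K$. This proves the first claim and shows that $\rho\ge d-q+1$.

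Suppose first that $\rho\ge d-q+2$, so that $m\le q-2$. By (7), $(1-t)T+t\bar S\in\mathcal B$ for some $t=O(\varepsilon)$. Then (3) gives $W(S,\mathcal B)\le C\varepsilon^{1/2}\le Cv(S)^{2^{-q}}$.

Suppose now that $\rho=d-q+1$. Then $m\le q-1$, and it suffices to prove $W(S',\mathcal B)\le C\varepsilon$. Choose $j$ with $r_j=\rho-1$. The matrix $\Pi_KA_j$ has rank $r_j$, because $\bar S$ is admissible. Take an orthonormal basis of $K$ whose first $\rho-1$ vectors span its range. In this basis all elements of $\mathcal L_K$ have the same upper left block $M\succ0$. They also have the same trace, since $\operatorname{Tr}T=\operatorname{Tr}(\bar HT)$ is determined by $\mathcal AT$. Hence they have the same last diagonal entry $\gamma$.

Let $\mathcal Y$ be the affine space of those $y\in\mathbb R^\rho$ for which $(M^{1/2},0)y$ is the off-diagonal block of an element of $\mathcal L_K$. Its point $y_0$ nearest to the origin satisfies $\|y_0\|^2<\gamma$, because $\bar S$ has a positive Schur complement. Write $S'=X'X'^t$, where the first $\rho-1$ rows of $X'$ are $(M'^{1/2},0)$ and the last row is $y'$. By (7), $M'=M+O(\varepsilon)$, $\|y'\|^2=\gamma+O(\varepsilon)$, and $y'$ lies within $O(\varepsilon)$ of some $y''\in\mathcal Y$. Therefore
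$$\|y''-y_0\|^2=\gamma-\|y_0\|^2+O(\varepsilon).$$
Rescaling $y''-y_0$ by a factor $1+O(\varepsilon)$ gives $y\in\mathcal Y$ with $\|y\|^2=\gamma$ and $y=y'+O(\varepsilon)$. The matrix $Y$ with rows $(M^{1/2},0)$ and $y$ satisfies $YY^t\in\mathcal B$ and $\|X'-Y\|\le C\varepsilon$. $\Box$

## 3. Convergence of the fixed-point iteration.

For $S\succ0$ and $B=S^{1/2}A_j$, the matrix $B(B^tB)^{-1/2}B^t$ is the positive semidefinite square root of $S^{1/2}\Sigma_jS^{1/2}$. Hence (1) reads
$$S_{n+1}=H_nS_nH_n,\qquad H_n=H(S_n).\tag{8}$$
We always assume $S_0\succ0$. Let $R$ be the sum of the ranges of the $\Sigma_j$. Every $H(S)$ is positive semidefinite with range $R$. By induction, $S_n$ has range $R$ for $n\ge1$ and is admissible. Thus (8) is always defined. If $R\ne\mathbb R^d$, it is (1) with the inverses taken on $R$ for $n\geq1$.

When $q\ge1$ there may be fixed points that are not barycenters. Take $\Sigma_1=aa^t$ and $\Sigma_2=bb^t$ with equal weights, where $a\ne b$ are unit vectors and $a\cdot b>0$. Then $\frac14(a-b)(a-b)^t$ is a fixed point of (8), while $\frac14(a+b)(a+b)^t$ has a smaller value of $V$. Such limits have to be excluded.

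We shall work with
$$X_0=S_0^{1/2},\qquad X_{n+1}=H_nX_n,\qquad\delta_n=\|X_{n+1}-X_n\|,$$
so that $S_n=X_nX_n^t$. We need two classical facts. If $F$ is real analytic near $a$ and $F(a)=0$, there are $p>2$ and $C$ such that, near $a$,
$$|F(x)|^{1-1/p}\le C\|\nabla F(x)\|,\qquad|F(x)|\le C\|x-a\|\,\|\nabla F(x)\|.\tag{9}$$
The first inequality is due to Łojasiewicz [17] and extends to analytic Riemannian manifolds through charts. The second is due to Bochnak and Łojasiewicz [9]. The following way of using such inequalities is standard (see [1], [7]).

**Lemma 3.1.** *Suppose that $v_n\downarrow0$, $v_n-v_{n+1}\ge\delta_n^2$ and $v_n^{1-1/p}\le C\delta_n$ for large $n$, where $p\ge2$. Then $\sum_{i\ge n}\delta_i=O(v_n^{1/p})$. Moreover, $v_n=O(n^{-p/(p-2)})$ if $p>2$, and $v_n$ decays exponentially if $p=2$.*

**Proof.** We may assume that all $v_n$ are positive. By concavity,
$$v_n^{1/p}-v_{n+1}^{1/p}\ge p^{-1}v_n^{1/p-1}\delta_n^2\ge c\delta_n,$$
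which gives the first claim. If $p=2$, then $v_{n+1}\le(1-c)v_n$. Otherwise put $\beta=1-2/p$. By convexity, $v_{n+1}^{-\beta}-v_n^{-\beta}\ge\beta v_n^{-\beta-1}\delta_n^2\ge c$. $\Box$

**Theorem 3.2.** *For every $S_0\succ0$, the sequence $S_n$ converges to a barycenter $S_\infty$, and $\sum_n\delta_n<\infty$. For some $\alpha>0$,*
$$W(S_n,S_\infty)=O(n^{-\alpha}),\qquad v(S_n)=O(n^{-1-2\alpha}).$$

**Proof.** Let $\mathcal U$ be the compact analytic manifold of tuples $U=(U_j)$, with $U_j$ of size $r_j\times d$ and $U_jU_j^t=Id$. Put $\Phi(X,U)=\sum_j\lambda_j\|X-A_jU_j\|^2$. By (2), $\Phi(X,U)\ge V(XX^t)$. By (4), equality holds at $(X_n,U_n)$, where
$$U_{n,j}=(A_j^tS_nA_j)^{-1/2}A_j^tX_n.$$
Since $X_{n+1}=\sum_j\lambda_jA_jU_{n,j}$, the sequence $X_n$ is bounded, and we recover the descent inequality of [6]:
$$V(S_n)=\Phi(X_{n+1},U_n)+\delta_n^2\ge V(S_{n+1})+\delta_n^2.\tag{10}$$

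As $U_n$ minimizes $\Phi(X_n,\cdot)$, the gradient of $\Phi$ at $(X_n,U_n)$ has norm $2\delta_n$. The cluster points of $(X_n,U_n)$ form a compact set on which $\Phi$ equals $V_\infty=\lim V(S_n)$. Covering this set by finitely many neighborhoods, we get from (9) that $(V(S_n)-V_\infty)^{1-1/p}\le C\delta_n$ for some $p>2$ and all large $n$. By Lemma 3.1, $\sum\delta_n<\infty$ and $X_n\to X_\infty$. The stated rates follow, with $\alpha=1/(p-2)$, once we show that $S_\infty=X_\infty X_\infty^t$ is a barycenter.

Boundedness of $S_n$ gives $H_n\succeq c\sum_j\lambda_j\Sigma_j$, so the eigenvalues of $H_n$ on $R$ are bounded away from zero. If $S_\infty$ were not admissible, we would have $\operatorname{Tr}H_n\to\infty$. Taking determinants on $R$, we would get $\det S_{n+1}/\det S_n=(\det H_n)^2\to\infty$, contradicting boundedness. Hence $S_\infty$ is admissible, $H_n\to H_\infty=H(S_\infty)$ and $H_\infty X_\infty=X_\infty$.

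Suppose that the largest eigenvalue $\mu$ of $H_\infty$ exceeds one. Let $P$ be the projection onto its eigenspace, and let $\mu'\in[0,\mu)$ bound the other eigenvalues. Choose $\eta>0$ with $\mu-2\eta>\max(1,\mu'+2\eta)$, and $N\ge1$ with $\|H_n-H_\infty\|_{op}\le\eta$ for $n\ge N$. For such $n$ and $x$ in the cone $\|x-Px\|\le\|Px\|$,
$$\|PH_nx\|\ge(\mu-2\eta)\|Px\|,\qquad\|(Id-P)H_nx\|\le(\mu'+2\eta)\|Px\|.$$
So the cone is invariant, and $H_{n-1}\cdots H_Nx$ is unbounded for $0\ne x\in\operatorname{ran}P$. But $x\in R=\operatorname{ran}X_N$, say $x=X_Nz$, and then this sequence is $X_nz$, which is bounded. Thus $H_\infty\preceq Id$, and $S_\infty\in\mathcal B$ by Proposition 2.1. $\Box$

**Remark 3.3.** The block matrix $J=(U_{n,i}U_{n,j}^t)_{i,j}$ evolves by $J\mapsto\Lambda^{-1/2}QJQ\Lambda^{-1/2}$, where $Q=(\lambda_i\lambda_jA_i^tA_j)_{i,j}$ and $\Lambda$ is the block diagonal part of $QJQ$. This is the connection with [19].

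Including singular data makes the set of normalized problems compact. This yields a statement free of condition numbers, also for positive definite data.

**Corollary 3.4.** *Given $d$, $k$ and $\varepsilon>0$, there is an $N$ such that, for all data and weights, the iteration started at $Id$ satisfies $v(S_n)\le\varepsilon\sum_j\lambda_j\operatorname{Tr}\Sigma_j$ for $n\ge N$.*

**Proof.** Put $B_j=\lambda_j\Sigma_j^{1/2}$ and $\phi_j(X)=\max_O\langle X,B_jO\rangle$, with $O$ orthogonal. By (2),
$$v(XX^t)=\|X\|^2-2\sum_j\phi_j(X)+\max_{O_1,\dots,O_k}\Big\|\sum_jB_jO_j\Big\|^2,$$
which is jointly continuous in $X$ and $B=(B_j)$. The convex function $\phi_j(X)=\lambda_j\operatorname{Tr}(A_j^tXX^tA_j)^{1/2}$ is differentiable at $X_n$. Hence $X_{n+1}=\sum_j\nabla\phi_j(X_n)=\sum_jB_jO_j$ for *any* maximizers $O_j$ in $\phi_j(X_n)$. Limits of maximizers are maximizers, so by induction $X_n$ is continuous in $B$.

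By (10), Theorem 3.2 and Dini's theorem, $v(S_n)\to0$ uniformly on the compact set $\sum_j\|B_j\|=1$. Finally, $v(S_n)$ is homogeneous of degree two in $B$ for $n\geq1$, and $(\sum_j\|B_j\|)^2\le\sum_j\lambda_j\operatorname{Tr}\Sigma_j$. $\Box$

## 4. Rates of convergence.

Write $v_n=v(S_n)$ and $w_n=W(S_n,S_\infty)$. Since $S_\infty$ is admissible, the nonnegative function $F(X)=v(XX^t)$ is analytic near $X_\infty$. It vanishes at $X_\infty$, and $\|\nabla F(X_n)\|=2\delta_n$. Both $F$ and $\|\nabla F\|$ are invariant under right multiplication by orthogonal matrices. By (2) we can choose such matrices $O_n$ with $\|X_nO_n-X_\infty\|=w_n$. The second inequality in (9) then gives
$$v_n\le Cw_n\delta_n\quad\text{for large }n.\tag{11}$$

**Theorem 4.1.** *Let $q\ge1$ and $\alpha_q=1/(2^{q+1}-2)$. For every $S_0\succ0$,*
$$W(S_n,\mathcal B)=O(n^{-\alpha_q}).$$
*If $\mathcal B$ is a single point, then also $v_n=O(n^{-1-2\alpha_q})$.*

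**Proof.** Suppose that $\mathcal B$ is a single point and put $p=2^{q+1}$. Proposition 2.2 a) gives $w_n\le Cv_n^{1/p}$. By (11), $v_n^{1-1/p}\le C\delta_n$, and Lemma 3.1 yields both claims.

Otherwise, Proposition 2.2 b) and Theorem 3.2 give $W(S_n,\mathcal B)\le Cv_n^{2^{-q}}=o(n^{-2^{-q}})$. This suffices because $2^q\le2^{q+1}-2$. $\Box$

Lower bounds rest on the fact that a product of matrices cannot lose rank too quickly. We use the following lemma, in the spirit of Levinson's theorem on summable perturbations of linear systems.

**Lemma 4.2.** *Let $h_n>0$ tend to one, and let $\xi_n\in\wedge^\ell R$ tend to a nonzero limit. Suppose that*
$$\sum_n\big(\|\wedge^\ell H_n\|_{op}-h_n\big)_+<\infty,\qquad\sum_n\|(\wedge^\ell H_n)\xi_n-h_n\xi_{n+1}\|<\infty.$$
*Then $\|\wedge^\ell X_n\|_{op}\ge c\,h_0\cdots h_{n-1}$ for large $n$.*

**Proof.** Put $T_n=h_n^{-1}\wedge^\ell H_n$. By the first assumption, products of consecutive $T_n$ are uniformly bounded. Telescoping gives
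$$\|T_{n-1}\cdots T_N\xi_N-\xi_n\|\le C\sum_{i\ge N}\|T_i\xi_i-\xi_{i+1}\|.$$
So for a large fixed $N$ we have $\|T_{n-1}\cdots T_N\xi_N\|\ge c$ for all $n>N$. Since $X_N$ has range $R$, we can write $\xi_N=(\wedge^\ell X_N)\zeta$. Then $(\wedge^\ell X_n)\zeta=h_N\cdots h_{n-1}\,T_{n-1}\cdots T_N\xi_N$. $\Box$

**Theorem 4.3.** *For any data and any $S_0\succ0$, the following are equivalent:*

*a) $S_\infty$ is strictly complementary;*

*b) $w_n=O(\theta^n)$ for some $\theta<1$;*

*c) $\sum_nw_n^2<\infty$.*

**Proof.** Assume a). Proposition 2.2 a), with $m=0$, provides $Y_n$ such that $Y_nY_n^t\in\mathcal B$ and $\Delta_n=X_n-Y_n$ has norm at most $Cv_n^{1/2}$. Put $D_n=Id-H_n$. By convexity of $V$, and because $Id-\bar H\succeq0$,
$$\begin{aligned}v_n&\le\langle D_n,X_nX_n^t-Y_nY_n^t\rangle=2\langle D_nX_n,\Delta_n\rangle-\langle D_n,\Delta_n\Delta_n^t\rangle\\&\le C\delta_nv_n^{1/2}+C\|H_n-\bar H\|\,v_n.\end{aligned}$$
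Since $H_n\to\bar H$, we get $v_n^{1/2}\le C\delta_n$ for large $n$. Lemma 3.1 gives b), which obviously implies c).

Assume c). For $X$ near $X_\infty$ write $X-X_\infty=Y+Z$, with $Z$ in the kernel of the Hessian of $F$ at $X_\infty$ and $Y$ orthogonal to that kernel. Put $w=\|X-X_\infty\|$. Taylor's formula for $\nabla F$ gives $\|Y\|\le C(\|\nabla F(X)\|+w^2)$. Because $F\ge0$, its cubic Taylor term vanishes on the kernel. Therefore
$$F(X)\le C(\|Y\|^2+\|Y\|w^2+w^4)\le C(\|\nabla F(X)\|+w^2)^2.$$
Apply this at $X_nO_n$. Since $H(S)$ is a smooth function of $\mathcal AS$, (5) gives
$$\|H_n-\bar H\|\le Cv_n^{1/2}\le C(\delta_n+w_n^2),$$
which is summable. Now use Lemma 4.2 with $\ell=\dim E$, $h_n=1$, and $\xi_n$ the exterior product of a fixed basis of $E\subset R$. It shows that $\wedge^\ell X_\infty\ne0$, so $S_\infty$ has rank $\dim E$. $\Box$

Thus convergence at a rate $O(n^{-\beta})$ with $\beta>1/2$ is automatically exponential. We show next that this is the typical case. The idea of perturbing the linear part of the objective is familiar from results on generic strict complementarity [4], [14].

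**Theorem 4.4.** *Fix $d$, the weights and ranks $r_j\in\{1,\dots,d\}$. For Lebesgue almost every $(A_1,\dots,A_k)\in\prod_j\mathbb R^{d\times r_j}$, the set $\mathcal B$ is a single point and $S_n$ converges to it exponentially fast from every $S_0\succ0$.*

**Proof.** Let $\mathcal D$ be the set of tuples with full column ranks that have a barycenter which is not strictly complementary. It is semialgebraic, hence measurable. Outside $\mathcal D$ all barycenters have the same rank, so there is only one by Proposition 2.2 b), and Theorem 4.3 applies. It remains to see that $\mathcal D$ is null.

Fix $A=(A_j)$ with full column ranks, and let $H$ be its map. Write a symmetric matrix as $T=T_+-T_-$, with its positive and negative parts. The map
$$\Psi(T)=H(T_+)+T_-$$
is locally Lipschitz on the open set where $T_+$ is admissible. Hence it sends the singular matrices in that set onto a null set $\mathcal N$ of symmetric matrices.

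Suppose that $L$ is invertible and $LA=(LA_j)\in\mathcal D$. Let $S'$ be a barycenter for $LA$ that is not strictly complementary, and put $S=L^tS'L$. The map associated with $LA$ satisfies $H'(S')=LH(S)L^t$. By Proposition 2.1,
$$Z=L^{-1}(Id-H'(S'))(L^t)^{-1}=(L^tL)^{-1}-H(S)$$
satisfies $Z\succeq0$, $ZS=0$ and $\operatorname{rank}S+\operatorname{rank}Z<d$. So $S-Z$ is singular, and $(L^tL)^{-1}=\Psi(S-Z)\in\mathcal N$.

Since $L\mapsto(L^tL)^{-1}$ is a submersion, $\{L:LA\in\mathcal D\}$ is null for each $A$. By Fubini's theorem, $\{A:LA\in\mathcal D\}$ is null for some invertible $L$. Hence $\mathcal D$ is null. $\Box$

In particular, convergence is almost surely exponential for independent Wishart matrices with nonsingular scale matrices, however few their degrees of freedom.

## 5. Optimality of the exponent.

The example below is a chain of constraints in which each quantity is controlled only by the square root of the previous one. This mechanism underlies Sturm's example in [20] and the highly flexible bar linkages discussed by Tarnai [21]. Our task is to realize it as a barycenter problem and to show that no positive definite starting point avoids it.

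**Theorem 5.1.** *Let $q\ge1$ and $d\ge q+2$. There are $k=2q+1$ covariance matrices on $\mathbb R^d$, one of rank $d-q$ and the others of rank one, such that, with equal weights, $\mathcal B=\{\bar S\}$ and for every $S_0\succ0$,*
$$c\,n^{-\alpha_q}\le W(S_n,\bar S)\le C\,n^{-\alpha_q},\qquad n\ge1.$$

**Proof.** *The data.* Put $r=d-q\ge2$ and take a basis $f_1,\dots,f_r,e_1,\dots,e_q$ of $\mathbb R^d$. Let $A_0$ be the matrix with columns $f_1,\dots,f_r$. Set $e_0=0$ and, for $1\le i\le q$,
$$p_i=g_i-e_{i-1},\qquad g_i=f_1\ \text{ for odd }i,\qquad g_i=f_2\ \text{ for even }i.$$
The covariance matrices are $A_0A_0^t$ and the $2q$ matrices $(p_i\pm e_i)(p_i\pm e_i)^t$. Their sum is
$$\Gamma=A_0A_0^t+2\sum_{i=1}^q(p_ip_i^t+e_ie_i^t)\succ0.$$
To fix the basis, start from the canonical one, for which $\Gamma e_q=2e_q$, and multiply each vector by $(\Gamma/k)^{-1/2}$. For the new basis, $\Gamma=k\,Id$, $\|e_q\|^2=k/2$, and $e_q$ is orthogonal to the other basis vectors.

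Define $\bar S\succeq0$, of rank $r$, by $A_0^t\bar SA_0=Id$ and $\bar Se_i=0$ for all $i$. Then $H(\bar S)=\Gamma/k=Id$, so $\bar S\in\mathcal B$.

For $S=XX^t$ with $v=v(S)\le1$, put $x_i=X^te_i$ and $u_i=X^tp_i$. By (5),
$$A_0^tSA_0=Id+O(v^{1/2}),\qquad\|u_i\pm x_i\|^2=1+O(v^{1/2}).$$
In particular $u_i+x_{i-1}=X^tg_i$ has squared norm $1+O(v^{1/2})$. Combining these relations gives
$$u_i\cdot x_i=O(v^{1/2}),\qquad2u_i\cdot x_{i-1}=\|x_i\|^2-\|x_{i-1}\|^2+O(v^{1/2}).\tag{12}$$
Thus $\|x_i\|^2\le C(\|x_{i-1}\|+v^{1/2})$. Starting from $x_0=0$, and using $g_i\ne g_{i+1}$ for the second bound, we get
$$\|x_i\|^2\le Cv^{2^{-i}},\qquad u_i\cdot u_{i+1}=O(v^{2^{-i-1}}).\tag{13}$$
If $v=0$, then all $x_i$ vanish and $A_0^tSA_0=Id$, so $S=\bar S$. Hence $\mathcal B=\{\bar S\}$, and the upper bound follows from Theorem 4.1.

*The matrix $Id-H_n$.* Take $X=X_n$ with $n$ large, and drop the index $n$. We have $x_i\to0$, $\|u_i\|\to1$ and, by (11), $v=O(\delta)$. The matrix $D=Id-H=H(\bar S)-H(S)$ equals
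$$D=A_0\Omega A_0^t+\sum_{i=1}^q\big[\sigma_i(p_ip_i^t+e_ie_i^t)+\tau_i(p_ie_i^t+e_ip_i^t)\big],\tag{14}$$
where $k\Omega=Id-(A_0^tSA_0)^{-1/2}$ and
$$k\sigma_i=2-\frac1{\|u_i+x_i\|}-\frac1{\|u_i-x_i\|},\qquad k\tau_i=\frac1{\|u_i-x_i\|}-\frac1{\|u_i+x_i\|}.$$
All these coefficients are $O(v^{1/2})$. Since $\|DX\|=\delta$, expanding the columns of $DX$ in our basis and reading off the coefficients of $e_i$ and of $f_1$ gives
$$\sigma_ix_i+\tau_iu_i-\sigma_{i+1}u_{i+1}-\tau_{i+1}x_{i+1}=O(\delta),\tag{15}$$
$$\sum_{b=1}^r\Omega_{1b}X^tf_b+\sum_{i\text{ odd}}(\sigma_iu_i+\tau_ix_i)=O(\delta).\tag{16}$$
Here and below, terms with index $q+1$ are absent.

The vectors $u_i,u_{i+1}$ are asymptotically orthonormal. So (15) gives, by downward induction on $i$,
$$|\tau_i|+|\sigma_{i+1}|\le C(|\sigma_i|\,\|x_i\|+\delta).$$
Indeed, the induction hypothesis bounds $\|\tau_{i+1}x_{i+1}\|$ by $o(1)|\sigma_{i+1}|+C\delta$, and the first of these terms can be absorbed on the left. From $\sigma_1=O(v^{1/2})$ and (13) we now obtain $|\sigma_i|\le C(v^{1-2^{-i}}+\delta)$. Consequently
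$$\sigma_i\|x_i\|^2,\qquad\tau_ix_i,\qquad\sigma_{i+1}\,u_i\cdot u_{i+1},\qquad\sigma_iv^{1/2}$$
are all $O(\delta)$. Taking the inner product of (15) first with $u_i$ and then with $u_{i+1}$, and using (12), we find
$$\tau_i=O(\delta),\qquad\sigma_{i+1}=\frac{\|x_{i+1}\|^2}{2\|u_{i+1}\|^2}\,\sigma_i+O(\delta).\tag{17}$$

Next, the inner product of (16) with $u_1=X^tf_1$ gives $\Omega_{11}=-(1+o(1))\sigma_1+O(\delta)$. Taylor expansion of the definitions gives
$$k\sigma_1=\|u_1\|^2+\|x_1\|^2-1+O(v),\qquad2k\Omega_{11}=\|u_1\|^2-1+O(v).$$
Subtracting, we get $\|x_1\|^2=(3k+o(1))\sigma_1+O(\delta)$. Together with (17), this shows that there are numbers $s_i$ with
$$\sigma_i=s_i+O(\delta),\qquad0\le s_i\le C\|x_1\|^2\cdots\|x_i\|^2,\qquad s_{i+1}\le o(1)\,s_i.\tag{18}$$

Put $h=1-\frac k2s_q$, which tends to one. Set $h_n=1$ for the finitely many indices excluded above, and let $\pi_n=h_0\cdots h_{n-1}$. By (14), (17) and the orthogonality property of $e_q$,
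$$He_q=e_q-\tfrac k2(\sigma_qe_q+\tau_qp_q)=he_q+O(\delta).\tag{19}$$

*The error is at least $c\pi_n$.* For $z\in\ker A_0^t$ put $\zeta_i=e_i\cdot z$. Splitting off the component of $z$ along $e_q$ gives $\|z\|^2\le\frac2k\zeta_q^2+C\sum_{i<q}\zeta_i^2$. By (14), (17) and (18),
$$z^tDz\ge\sum_is_i\zeta_i^2-C\delta\|z\|^2\ge\big(\tfrac k2s_q-C\delta\big)\|z\|^2.$$
Since $\ker A_0^t$ has codimension $r$, the $(r+1)$-th largest eigenvalue of $H$ is at most $h+C\delta$.

An arbitrary $z$ can be written as $SA_0(A_0^tSA_0)^{-1}A_0^tz+z'$, with $z'\in\ker A_0^t$ and $\|z'\|\le C\|z\|$. As $DS=O(\delta)$, it follows that $z^tDz\ge-C\delta\|z\|^2$. So all eigenvalues of $H$ lie in $[0,1+C\delta]$, and
$$\|\wedge^{r+1}H_n\|_{op}\le h_n+C\delta_n.$$

Let $\xi_n=e_q\wedge S_nf_1\wedge\dots\wedge S_nf_r$. Its limit is nonzero, because the vectors $\bar Sf_b$ form a basis of $\operatorname{ran}\bar S$, which is orthogonal to $e_q$. From (19), $H_nS_n=S_n+O(\delta_n)$ and $S_{n+1}=S_n+O(\delta_n)$ we get
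$$(\wedge^{r+1}H_n)\xi_n=h_n\xi_{n+1}+O(\delta_n).$$
Since $\sum\delta_n<\infty$, Lemma 4.2 applies. On the other hand, by (2), $X_n$ lies within $w_n$ of a matrix of rank $r$. Hence
$$c\pi_n\le\|\wedge^{r+1}X_n\|_{op}\le Cw_n.\tag{20}$$

*The decay of $\pi_n$.* By the definition of $\tau_q$, we have $\frac k2\tau_q=\kappa\,u_q\cdot x_q$, where
$$\kappa=\frac2{\|u_q+x_q\|\,\|u_q-x_q\|\,(\|u_q+x_q\|+\|u_q-x_q\|)}\to1.$$
By (19), the next value of $x_q$ is
$$X^tHe_q=\big((1-\tfrac k2\sigma_q)Id-\kappa u_qu_q^t\big)x_q.$$
The symmetric matrix on the right has one eigenvalue tending to zero, and its other eigenvalues equal $h+O(\delta)$. Thus $\|X_{n+1}^te_q\|\le(h_n+C\delta_n)\|X_n^te_q\|$ for large $n$, and so $\|X_n^te_q\|\le C\pi_n$.

Theorem 4.1 gives $v_n=O(n^{-2^q/(2^q-1)})$. With (18) and (13) this yields
$$0\le1-h_n\le Cv_n^{1-2^{1-q}}\pi_n^2\le Cn^{2\alpha_q-1}\pi_n^2.$$
Therefore
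$$\pi_{n+1}^{-2}-\pi_n^{-2}=\pi_n^{-2}(h_n^{-2}-1)\le Cn^{2\alpha_q-1},$$
and summation gives $\pi_n\ge cn^{-\alpha_q}$. By (20) the lower bound holds for large $n$. It extends to all $n\ge1$ because $S_n$ is positive definite and $\bar S$ is singular. $\Box$

**Remark 5.2.** We have not estimated the constants in these theorems, and the example does not cover $d=q+1$, where all the data have rank at most one. When $\mathcal B$ has more than one point, Theorem 4.1 controls the distance to $\mathcal B$. For the distance to the particular limit $S_\infty$, we obtain in that case only Theorems 3.2 and 4.3.
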